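\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,bm,bbold}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\newcommand{\OR}{\quad\text{or}\quad}

\title{Algebraic solution to bi-criteria problem of rating alternatives under disjunctive constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the log-Chebyshev rating of alternatives that are compared in pairs under two criteria. A theorem of Krivulin gives all Pareto-optimal solutions when the ratings lie in a box. We replace the box by disjunctions of bounds and ratio inequalities. For three classes of disjunctions, each of which allows every rating to be confined to its own finite union of intervals, we obtain the Pareto front and all Pareto-optimal solutions explicitly in terms of tropical algebra. The formula for the front is evaluated in polynomial time, even if the feasible set consists of exponentially many boxes. We then classify all families of disjunctive constraints. In problems of length $L$, the greatest number of pieces of the front is either polynomial, or $2^{\Theta(\log^{2}L)}$, or $2^{\Theta(L)}$, and the form of the constraints tells which case occurs. Unless $\mathrm{P}=\mathrm{NP}$, the front can be computed in polynomial time exactly for the families covered by the explicit solution.
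\end{abstract}

\section{Introduction}

Ratings derived from pairwise comparisons often have to meet requirements fixed in advance. Some of these are plain bounds, while others involve a choice. A rating may have to be one of the marks of a scale, or at least one of two alternatives may have to reach a given level. Such requirements make the feasible set nonconvex, and often disconnected, even in logarithmic scale. We ask how far the analytical solution of the bi-criteria problem extends to them.

\subsection{Problems with bounds and ratio constraints}

The log-Chebyshev approximation of a comparison matrix is a problem of tropical algebra \cite{Elsner}. For two criteria, Krivulin found all Pareto-optimal solutions without constraints \cite{K20}, under bounds on the ratios of ratings \cite{K21}, and under box constraints \cite{K22}. His later work \cite{K24,K26} admits more criteria, and selects solutions by principles such as max-ordering and lexicographic ordering. In \cite{K20,K21,K22}, the feasible set is a convex polyhedron in logarithmic scale, and the front is a convex polygonal line with $O(n^{2})$ pieces for $n$ alternatives.

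\subsection{Problems with disjunctive constraints}

Feasibility under disjunctions of bounds has been studied in temporal reasoning. Kumar \cite{Kumar} gave a polynomial test for difference constraints combined with unions of intervals and with disjunctions of two interval conditions. Comin and Rizzi \cite{CR} reduced this test to shortest paths and 2-satisfiability. Horn-type constraints on finite ordered domains are treated in \cite{JC}.

Two-sided tropical inequalities are another kind of disjunction. Parsons, Sergeev and Wang \cite{PSW} minimize one objective under them by means of mean-payoff games. The preprint \cite{HAM} considers two pseudolinear objectives and asserts that the attainable region is convex, which fails in general (Example~\ref{X-nonconvex}). Loff and Skomra \cite{LS} exhibit a parametric mean-payoff game with exponentially many breakpoints. We know of no explicit Pareto solution under disjunctions of bounds, and of no classification of constraints by the fronts they produce.

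In this paper we obtain both. Theorem~\ref{T-main} extends the main theorem of \cite{K22} from one box to ratio constraints combined with any number of two-term, Horn or dual Horn disjunctions of bounds. Theorem~\ref{T-size} shows that the size of the front has one of three orders of growth. Theorem~\ref{T-time} concludes that no other family of disjunctions admits a polynomial solution, unless $\mathrm{P}=\mathrm{NP}$.

Several ideas come from earlier work. The use of objective values as parameters follows \cite{K20,K21,K22}. The passage to Boolean formulas is a parametric form of the reductions in \cite{Kumar,CR}, and the three tractable classes are those familiar from Schaefer's theorem \cite{Schaefer}. The first of our two exponential constructions is a repeated folding, close in spirit to the example in \cite{LS}. Growth of order $n^{\Theta(\log n)}$ is known for parametric and time-dependent shortest paths \cite{Gusfield,Carstensen,FHS}, and our upper bound combines the halving of paths \cite{Gusfield} with the subdivision of a parameter space in rounds \cite{Mulmuley}. The lower bounds for shortest paths need superpolynomially many slopes. Only $O(n^{2})$ slopes are available here, so we use a different construction.

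Section~\ref{S-problem} formulates the problem, and Section~\ref{S-prelim} collects the algebraic tools. The three theorems are proved in Section~\ref{S-main}. Section~\ref{S-appl} applies the solution to ratings on a scale, and Section~\ref{S-concl} concludes.

\section{Log-Chebyshev approximation under disjunctive constraints}
\label{S-problem}

Let $\bm A=(a_{ij})$ and $\bm B=(b_{ij})$ be comparison matrices of order $n$. They are positive and symmetrically reciprocal, that is, $a_{ij}a_{ji}=b_{ij}b_{ji}=1$. The log-Chebyshev errors of a positive vector $\bm x$ of ratings are the logarithms of
\[
\max_{i,j}a_{ij}x_{j}/x_{i},\qquad \max_{i,j}b_{ij}x_{j}/x_{i},
\]
and these two quantities are to be minimized in the Pareto sense.

Put $x_{0}=1$. An \emph{atom} with arrow $j\to i$ is an inequality $cx_{j}\leq x_{i}$, where $c>0$ and $i\ne j$ belong to $\{0,\ldots,n\}$. It is a \emph{lower bound} if $j=0$, an \emph{upper bound} if $i=0$, and a \emph{ratio atom} otherwise. Single atoms are always allowed as constraints.

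A \emph{clause} is a disjunction of two or more atoms with distinct arrows. Its \emph{shape} is the set of these arrows, up to a one-to-one renaming of the nonzero indices. Clauses and shapes fall into three kinds.
\begin{itemize}
\item A \emph{bound clause} contains only lower and upper bounds.
\item A \emph{conditional clause} consists of one ratio atom $j\to i$ together with $j\to0$, or $0\to i$, or both. It imposes $cx_{j}\leq x_{i}$ unless $x_{j}$ is low or $x_{i}$ is high.
\item A \emph{switching clause} is any other clause.
\end{itemize}
Every condition built from atoms by ``and'' and ``or'' can be written as a system of atoms and clauses. This includes all two-sided tropical linear inequalities.

We call a family of bound clauses, or of their shapes, \emph{tame} if it satisfies one of the following conditions:
\begin{itemize}
\item[(T1)] every member has exactly two atoms;
\item[(T2)] every member has at most one lower bound;
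\item[(T3)] every member has at most one upper bound.
\end{itemize}
For instance, confining $x_{i}$ to a finite union of closed intervals amounts to two bounds and one clause ``$x_{i}\leq c$ or $c'\leq x_{i}$'' for each gap $(c,c')$. These clauses satisfy all three conditions.

\section{Preliminary algebraic definitions and results}
\label{S-prelim}

\subsection{Idempotent semifield and matrices}

Let $(\mathbb X,\oplus,\otimes,\zero,\one)$ be a linearly ordered, radicable idempotent semifield with more than two elements. Thus $\oplus$ is the maximum, rational powers exist, and there is no least nonzero element. The model case is $\mathbb R_{\max}=(\mathbb R_{+},\max,\times,0,1)$. We adjoin a greatest element $\top$ and write $\wedge$ for the minimum. Atoms and clauses over $\mathbb X$ are defined as above.

A vector is \emph{regular} if all its entries are nonzero, and then $\bm x^{-}$ is the row of their inverses. For a matrix $\bm M$ of order $n$, we write
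\[
\tr\bm M=\bigoplus_{i}m_{ii},\qquad
\Tr(\bm M)=\bigoplus_{k=1}^{n}\tr\bm M^{k},\qquad
\bm M^{\ast}=\bigoplus_{k=0}^{n-1}\bm M^{k}.
\]

Given nonzero matrices $\bm A,\bm B$, a matrix $\bm C$, a vector $\bm g$, a regular vector $\bm h$ and clauses $K_{1},\ldots,K_{N}$, our problem is to find regular vectors $\bm x$ that solve
\begin{equation}
\begin{aligned}
\min_{\bm x}\quad&(\bm x^{-}\bm A\bm x,\ \bm x^{-}\bm B\bm x);\\
\text{s.t.}\quad&\bm C\bm x\oplus\bm g\leq\bm x\leq\bm h,\qquad \bm x\text{ satisfies }K_{1},\ldots,K_{N}.
\end{aligned}
\label{P}
\end{equation}
Single atoms are absorbed into $\bm C$, $\bm g$ and $\bm h$. The \emph{length} $L$ of the problem is $n$ plus the total number of atoms in the clauses.

A pair $(\alpha,\beta)$ of nonzero scalars is \emph{attainable} if some feasible $\bm x$ has $\bm x^{-}\bm A\bm x\leq\alpha$ and $\bm x^{-}\bm B\bm x\leq\beta$. Equivalently, some regular $\bm x$ satisfies the clauses and
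\begin{equation}
\bm M\bm x\oplus\bm g\leq\bm x\leq\bm h,
\qquad
\bm M=\alpha^{-1}\bm A\oplus\beta^{-1}\bm B\oplus\bm C.
\label{I}
\end{equation}
The Pareto front is the set of minimal attainable pairs.

\subsection{Vector inequalities and Boolean formulas}

We use two known results.

\begin{lemma}[{\cite[Section 3]{K22}}]
\label{L-ineq}
For any square matrix $\bm M$ and regular $\bm h$, the inequality $\bm M\bm x\oplus\bm g\leq\bm x\leq\bm h$ has a regular solution if and only if $\Tr(\bm M)\leq\one$ and $\bm h^{-}\bm M^{\ast}\bm g\leq\one$. Its regular solutions are then the vectors $\bm M^{\ast}\bm u$ with regular $\bm u$ such that $\bm g\leq\bm u\leq(\bm h^{-}\bm M^{\ast})^{-}$.
\end{lemma}

\begin{lemma}[\cite{APT}]
\label{L-2sat}
Given a conjunction of two-literal disjunctions, draw the arcs $\bar p\to q$ and $\bar q\to p$ for each disjunction $p\vee q$, where the bar denotes negation. The formula is unsatisfiable if and only if, for some literal $p$, there are paths from $p$ to $\bar p$ and from $\bar p$ to $p$.
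\end{lemma}

\subsection{Polynomial functions of a box}

Let $Z$ be a set of lower and upper bounds. Denote by $\bm g_{Z}$ and $\bm h_{Z}$ the vectors $\bm g$ and $\bm h$ tightened by these bounds. Starting from $\bm F^{(0)}_{00}=\bm I$, with all other $\bm F^{(0)}_{km}$ and all matrices with a negative subscript equal to zero, define
\[
\bm F^{(r)}_{km}=\bm A\bm F^{(r-1)}_{k,m-1}\oplus\bm B\bm F^{(r-1)}_{k-1,m}\oplus(\bm I\oplus\bm C\oplus\bm g_{Z}\bm h_{Z}^{-})\bm F^{(r-1)}_{km}.
\]
Put $f_{km}=\tr\bm F^{(n)}_{km}$ and, for $s>\zero$,
\[
G_{Z}(s)=
\begin{cases}
\displaystyle\bigoplus_{k=1}^{n}\bigoplus_{m=0}^{n-k}s^{-m/k}f_{km}^{1/k},&\text{if }f_{0m}\leq s^{m}\text{ for }m=0,\ldots,n;\\
\top,&\text{otherwise}.
\end{cases}
\]
We abbreviate $G_{\{p\}}$ to $G_{p}$ and $G_{\{p,q\}}$ to $G_{pq}$, so that $G_{pp}=G_{p}$. For given $(\alpha,\beta)$, call $Z$ \emph{admissible} if \eqref{I} has a regular solution that satisfies all bounds in $Z$. The first part of the next lemma is a variant of the calculations in \cite{K21,K22}.

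\begin{lemma}
\label{L-box}
The following statements hold.
\begin{enumerate}
\item The set $Z$ is admissible if and only if $f_{km}\leq\alpha^{m}\beta^{k}$ for all $k+m\leq n$, that is, if and only if $G_{Z}(\alpha)\leq\beta$.
\item A nonempty set $Z$ is admissible if and only if each of its elements is admissible, and so is each pair formed by one of its upper bounds and one of its lower bounds.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\bm M\bm x\oplus\bm g_{Z}\leq\bm x\leq\bm h_{Z}$, then $\bm h_{Z}^{-}\bm x\leq\one$, and hence $(\bm M\oplus\bm g_{Z}\bm h_{Z}^{-})\bm x\leq\bm x$. Conversely, if a regular $\bm x$ satisfies the latter inequality, then $(\bm h_{Z}^{-}\bm x)^{-1}\bm x$ satisfies the former. The latter inequality is homogeneous, so Lemma~\ref{L-ineq} with zero lower bound shows that $Z$ is admissible exactly when $\Tr(\bm M\oplus\bm g_{Z}\bm h_{Z}^{-})\leq\one$. The first statement follows, since the recurrence gives
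\[
\one\oplus\Tr(\bm M\oplus\bm g_{Z}\bm h_{Z}^{-})
=\tr(\bm I\oplus\bm M\oplus\bm g_{Z}\bm h_{Z}^{-})^{n}
=\bigoplus_{k+m\leq n}\alpha^{-m}\beta^{-k}f_{km}.
\]

In the second statement, necessity is clear. For sufficiency, Lemma~\ref{L-ineq} applied to one element gives $\Tr(\bm M)\leq\one$, and
\[
\bm h_{Z}^{-}\bm M^{\ast}\bm g_{Z}=\bigoplus_{p,q\in Z}\bm h_{\{p\}}^{-}\bm M^{\ast}\bm g_{\{q\}}.
\]
Each term is at most $\bm h_{Y}^{-}\bm M^{\ast}\bm g_{Y}$, where $Y=\{q\}$ if $p$ is a lower bound, $Y=\{p\}$ if $q$ is an upper bound, and $Y=\{p,q\}$ otherwise. All these sets $Y$ are admissible. Thus the sum is at most $\one$, and Lemma~\ref{L-ineq} applies.
\end{proof}

\section{Bi-objective optimization problem with disjunctive constraints}
\label{S-main}

A \emph{selection} is a choice of one atom from each clause, where atoms of different clauses are regarded as distinct. There are at least $2^{N}$ selections. We first show that for tame clauses the front can be found without enumerating them, and then examine all other clauses.

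\subsection{Solution of problem with tame constraints}

Under (T1), let $\bar p$ be the other bound in the clause of $p$. For fixed $s$, form the matrix $\bm V$ of order $2N$ with entries $v_{pq}=G_{p\bar q}(s)$. Let $\bm V^{+}=(v^{+}_{pq})$ be the sum of its first $2N$ powers in the algebra $(\oplus,\wedge)$. Thus $v^{+}_{pq}$ is the maximum, over paths from $p$ to $q$, of the least entry on the path. Define
\begin{equation}
G(s)=G_{\emptyset}(s)\oplus\bigoplus_{p}\bigl(v^{+}_{p\bar p}\wedge v^{+}_{\bar pp}\bigr).
\label{E-G1}
\end{equation}

Under (T2), let $U_{r}$ be the set of upper bounds in $K_{r}$ and $l_{r}$ its lower bound. If $K_{r}$ has no lower bound, append one that contradicts $\bm x\leq\bm h$. Put $y_{r}^{(0)}=\zero$ and define
\begin{equation}
\begin{aligned}
y_{r}^{(t+1)}&=\bigwedge_{p\in U_{r}}\Bigl(G_{p}(s)\oplus\bigoplus_{k=1}^{N}\bigl(y_{k}^{(t)}\wedge G_{pl_{k}}(s)\bigr)\Bigr),\\
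G(s)&=G_{\emptyset}(s)\oplus\bigoplus_{r=1}^{N}\bigl(y_{r}^{(N)}\wedge G_{l_{r}}(s)\bigr).
\end{aligned}
\label{E-G2}
\end{equation}
Under (T3), use \eqref{E-G2} with the roles of upper and lower bounds exchanged. If a clause then has no upper bound, set $G_{l_{r}}=G_{pl_{r}}=\top$, which represents a choice that is never admissible.

In each case, let $H$ be the function obtained in the same way after exchanging $\bm A$ and $\bm B$.

\begin{theorem}
\label{T-main}
Suppose that the clauses in problem \eqref{P} form a tame family of bound clauses. Then the following statements hold.
\begin{enumerate}
\item A pair $(\alpha,\beta)$ is attainable if and only if $G(\alpha)\leq\beta$, or equivalently $H(\beta)\leq\alpha$.
\item The Pareto front consists of the points
\[
\beta=G(s),\qquad\alpha=H(\beta),\qquad s>\zero,
\]
for which both coordinates differ from $\zero$ and $\top$.
\item The Pareto-optimal solutions are exactly the vectors
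\[
\bm x=\bm M^{\ast}\bm u,\qquad
\bm g_{Z}\leq\bm u\leq(\bm h_{Z}^{-}\bm M^{\ast})^{-},
\]
where $(\alpha,\beta)$ lies on the front, $\bm M=\alpha^{-1}\bm A\oplus\beta^{-1}\bm B\oplus\bm C$, the vector $\bm u$ is regular, and $Z$ is a selection with $G_{pq}(\alpha)\leq\beta$ for all $p,q\in Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $(\alpha,\beta)$ and evaluate all functions at $s=\alpha$. The pair is attainable exactly when some selection is admissible. If $G_{\emptyset}>\beta$, there is no such selection and $G>\beta$. Assume therefore that $G_{\emptyset}\leq\beta$. By Lemma~\ref{L-box}, a selection is then admissible if and only if $G_{pq}\leq\beta$ for all its elements $p,q$.

Under (T1), regard the two bounds of a clause as opposite literals, the selected one being true. The admissible selections are the solutions of the formula that contains $\bar p\vee\bar q$ whenever $G_{pq}>\beta$. Its digraph in Lemma~\ref{L-2sat} has an arc $p\to q$ exactly when $v_{pq}>\beta$, and a path from $p$ to $q\neq p$ exactly when $v^{+}_{pq}>\beta$. Hence the formula is satisfiable if and only if $v^{+}_{p\bar p}\wedge v^{+}_{\bar pp}\leq\beta$ for all $p$, that is, $G\leq\beta$.

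Under (T2), put $R_{t}=\{r:y_{r}^{(t)}>\beta\}$. Then $R_{0}$ is empty. An index $r$ belongs to $R_{t+1}$ if and only if every $p\in U_{r}$ has $G_{p}>\beta$ or has $G_{pl_{k}}>\beta$ for some $k\in R_{t}$. These sets increase with $t$, so $R_{N}=R_{N+1}$. By induction on $t$, every admissible selection contains $l_{r}$ for all $r\in R_{t}$. Its existence thus implies $G_{l_{r}}\leq\beta$ for all $r\in R_{N}$, which means that $G\leq\beta$.

Conversely, let $G\leq\beta$. Select $l_{r}$ for $r\in R_{N}$. For $r\notin R_{N}=R_{N+1}$, select some $p\in U_{r}$ such that $G_{p}\leq\beta$ and $G_{pl_{k}}\leq\beta$ for all $k\in R_{N}$. This selection is admissible by the second part of Lemma~\ref{L-box}. That part is symmetric in the two kinds of bounds, so the argument also covers (T3). Exchanging $\bm A$ and $\bm B$ completes the proof of the first statement.

If $(\alpha,\beta)$ is a minimal attainable pair, then $\beta=G(\alpha)$ and $\alpha=H(\beta)$, and we may take $s=\alpha$. Conversely, let $\beta=G(s)$ and $\alpha=H(\beta)$ differ from $\zero$ and $\top$. Then $(\alpha,\beta)$ is attainable and $\alpha\leq s$. If $(\alpha',\beta')\leq(\alpha,\beta)$ is attainable, so are $(s,\beta')$ and $(\alpha',\beta)$. This forces $\beta'\geq\beta$ and $\alpha'\geq\alpha$, and proves the second statement.

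Finally, the solutions at a point of the front are the regular solutions of \eqref{I} that satisfy all bounds of some admissible selection. Lemma~\ref{L-ineq} gives them in the stated form.
\end{proof}

The problem solved in \cite{K22} is the case $N=0$, $\bm C=\bm0$, where $G=G_{\emptyset}$. In general, the coefficients of all the functions $G_{pq}$ take $O(L^{2}n^{6})$ operations, after which a value of $G$ takes $O(L^{2}n^{2}+L^{3})$. The selections in the third statement can be listed by backtracking with polynomial delay. Indeed, fixing a choice moves one bound into the box and leaves a tame family, so the first statement tells whether the choice can be completed.

\subsection{Size of Pareto front}

For the rest of this section we work over $\mathbb R_{\max}$ and \emph{replace all quantities by their logarithms, keeping the same letters}. An atom now reads $x_{j}+c\leq x_{i}$ with $x_{0}=0$, and a matrix is symmetrically reciprocal if $a_{ji}=-a_{ij}$.

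The \emph{size} of a front is the least number of points and straight segments, possibly unbounded or without endpoints, whose union is the front. For a set $\Gamma$ of shapes, let $P_{\Gamma}(L)$ be the greatest size of the front among problems \eqref{P} of length at most $L$ whose clauses have shapes in $\Gamma$.

\begin{theorem}
\label{T-size}
For every set $\Gamma$ of shapes, the following statements hold.
\begin{enumerate}
\item If $\Gamma$ contains only bound shapes, then $P_{\Gamma}(L)=L^{O(1)}$.
\item If $\Gamma$ contains a conditional shape and no switching shape, then $P_{\Gamma}(L)=2^{\Theta(\log^{2}L)}$.
\item If $\Gamma$ contains a switching shape, then $P_{\Gamma}(L)=2^{\Theta(L)}$.
\end{enumerate}
The lower bounds hold with symmetrically reciprocal matrices $\bm A$ and $\bm B=\bm A^{T}$, and with rational data of $O(L)$ binary digits each.
\end{theorem}

The proof occupies the next two subsections.

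\subsection{Upper bounds}

A set of $Q$ lines divides the plane into $O(Q^{2})$ \emph{faces}: points, open segments and open polygons on which the affine functions defining the lines have constant signs.

\begin{lemma}
\label{L-faces}
If the attainable region is a union of faces of $Q$ lines, then so is the Pareto front. In particular, the front has size $O(Q^{2})$.
\end{lemma}
\begin{proof}
The region is closed under increasing either coordinate. Hence one of its points $(\alpha,\beta)$ is minimal exactly when $(\alpha-\varepsilon,\beta)$ and $(\alpha,\beta-\varepsilon)$ are unattainable for all small $\varepsilon>0$. Under such a shift, a nonzero sign persists, and a zero sign becomes the sign of a constant derivative. The faces of the shifted points therefore depend only on the face of $(\alpha,\beta)$. No open polygon lies in the front.
\end{proof}

For bound clauses, tame or not, Lemma~\ref{L-box} shows that attainability depends only on which sets of at most two bounds are admissible. Each of these $O(L^{2})$ conditions is a system of $O(n^{2})$ inequalities $m\alpha+k\beta\geq f_{km}$. Lemma~\ref{L-faces} bounds the size by $O(L^{4}n^{4})$, which proves statement~1.

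For arbitrary clauses there are at most $2^{L}$ selections. Each can be absorbed into $\bm C$, $\bm g$ and $\bm h$, and then contributes $O(n^{2})$ lines by Lemma~\ref{L-box}. This gives the upper bound in statement~3. The upper bound in statement~2 follows from the next lemma.

\begin{lemma}
\label{L-quasi}
If no clause is switching, the attainable region is a union of faces of $2^{O(\log^{2}L)}$ lines.
\end{lemma}
\begin{proof}
\emph{Rules and marks.} We write every conditional clause, and every scalar inequality in $\bm M\bm x\leq\bm x$, as a \emph{rule} $e$ from $j$ to $i$:
\[
x_{j}\leq\sigma\OR x_{j}+w\leq x_{i}\OR\tau\leq x_{i}.
\]
An absent bound is represented by $\sigma=-\infty$ or $\tau=+\infty$. The rules from $\bm M$ have no bounds, and their weights $w$ are the finite numbers among $a_{ij}-\alpha$, $b_{ij}-\beta$ and $c_{ij}$. We also include the trivial rules $x_{i}+0\leq x_{i}$.

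For $\xi<+\infty$ and $\eta>-\infty$, define the nondecreasing functions
\[
\phi_{e}(\xi)=\begin{cases}-\infty,&\xi\leq\sigma;\\ \min(\xi+w,\tau),&\xi>\sigma;\end{cases}
\qquad
\psi_{e}(\eta)=\begin{cases}+\infty,&\eta\geq\tau;\\ \max(\eta-w,\sigma),&\eta<\tau.\end{cases}
\]
The rule is equivalent both to $\phi_{e}(x_{j})\leq x_{i}$ and to $x_{j}\leq\psi_{e}(x_{i})$. Let $\Phi(\bm x)_{i}$ be the maximum of $\phi_{e}(x_{j})$ over the rules entering $i$, and let $\Psi(\bm y)_{j}$ be the minimum of $\psi_{e}(y_{i})$ over the rules leaving $j$. Then $\Psi(\bm y)\leq\bm y$, and
\begin{equation}
\Phi(\bm x)\leq\bm y\quad\Longleftrightarrow\quad\bm x\leq\Psi(\bm y).
\label{E-adj}
\end{equation}

A \emph{mark} is a pair $(i,c)$, where $c$ is a finite value that bounds $x_{i}$ in the box or in a clause. For each conditional clause, we also count $(j,\tau-w)$ and $(i,\sigma+w)$ as marks when they are finite. There are $O(L)$ marks, and they do not depend on $(\alpha,\beta)$. For a mark $\nu=(i,c)$, let $\underline\nu$ and $\overline\nu$ be the vectors with $i$th entry $c$ and all other entries $-\infty$ and $+\infty$, respectively.

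\emph{Step 1: finitely many candidates.} Let $T_{j}$ be the set of finite values of $\Psi^{n}(\overline\nu)_{j}$ over all marks $\nu$. We claim that if $(\alpha,\beta)$ is attainable, then some $\bm x\in T_{1}\times\cdots\times T_{n}$ satisfies \eqref{I} and the clauses.

The set of solutions is closed and bounded above, so it has a maximal element $\bm x$. Call a rule \emph{tight} if $x_{j}+w=x_{i}$, $x_{j}>\sigma$ and $x_{i}<\tau$. Let $W$ be the set of indices from which a possibly empty path of tight rules leads to an index $i$ such that $(i,x_{i})$ is a mark.

Increase all $x_{j}$ with $j\notin W$ by the same small amount. A true lower bound stays true. So does a true upper bound, because it is strict for $j\notin W$. A rule that is not tight holds through a bound or through a strict ratio inequality, and is preserved. A tight rule could fail only if $j\notin W$ and $i\in W$, which the definition of $W$ excludes. By maximality, $W$ contains all indices.

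For given $j$, take a tight path of length less than $n$ from $j$ to a mark $\nu=(i,x_{i})$. On a tight rule, $\psi_{e}$ sends the value at the head to the value at the tail, so $\Psi^{n}(\overline\nu)_{j}\leq x_{j}$. On the other hand, $\bm x\leq\overline\nu$ and $\bm x\leq\Psi(\bm x)$ give $\bm x\leq\Psi^{n}(\overline\nu)$. Thus $x_{j}\in T_{j}$.

\emph{Step 2: doubling.} A \emph{test of order $r$} is an inequality $\Phi^{r}(\underline\mu)\leq\overline\nu$ for two marks $\mu,\nu$. By \eqref{E-adj}, it is equivalent to
\begin{equation}
\Phi^{r_{1}}(\underline\mu)\leq\Psi^{r_{2}}(\overline\nu)
\qquad\text{whenever }r_{1}+r_{2}=r.
\label{E-test}
\end{equation}
A \emph{cell} is a relatively open convex polyhedron in the $\alpha\beta$-plane. It is \emph{$\ell$-stable} if every test of order at most $\ell$ has a constant outcome on it. The whole plane is $0$-stable.

On an $\ell$-stable cell, for every $r\leq\ell+1$, we have
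\begin{equation}
\begin{aligned}
\Phi^{r}(\underline\mu)_{j}&=\max_{k+m\leq r}(\gamma_{km}-m\alpha-k\beta),\\
\Psi^{r}(\overline\nu)_{j}&=\min_{k+m\leq r}(\delta_{km}+m\alpha+k\beta),
\end{aligned}
\label{E-form}
\end{equation}
where $k,m\geq0$ and the coefficients are constant on the cell. Some or all terms may be absent.

We prove this by induction on $r$, the case $r=0$ being clear. Consider $\xi=\Phi^{r-1}(\underline\mu)_{j}$ and a rule $e$ leaving $j$. The comparisons $\xi\leq\sigma$ and $\xi\leq\tau-w$, when their right sides are finite, are tests of order $r-1$. Hence $\phi_{e}(\xi)$ is given throughout the cell by one of the expressions $-\infty$, $\xi+w$ and $\tau$. Likewise, for $\eta=\Psi^{r-1}(\overline\nu)_{i}$, the comparisons $\eta\geq\tau$ and $\eta\geq\sigma+w$ are tests by \eqref{E-test}. So $\psi_{e}(\eta)$ is given by one of $+\infty$, $\eta-w$ and $\sigma$. Taking maxima or minima and collecting the terms with equal $(k,m)$ yields \eqref{E-form}.

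Now let $\ell<n$. By \eqref{E-test} and \eqref{E-form}, a test of order at most $2\ell+2$ is, on the cell, a system of inequalities $m\alpha+k\beta\geq c$ with $k+m\leq2\ell+2$. Only the strongest inequality for each $(k,m)$ matters. As there are $O(nL^{2})$ tests, $O(L^{5})$ lines cut the cell into $O(L^{10})$ cells that are $(2\ell+2)$-stable. After $O(\log L)$ rounds, the plane is divided into $L^{O(\log L)}$ cells that are $n$-stable.

\emph{Step 3: the last subdivision.} On an $n$-stable cell, list the following affine functions: the terms in \eqref{E-form} for all $\Psi^{n}(\overline\nu)_{j}$, the sums of one such term and one weight $w$, and the values of the marks. The list has polynomial length. Cut the cell by the lines on which two of these functions agree.

On each resulting cell, every $T_{j}$ consists of fixed affine functions. Moreover, for each choice of one function from every $T_{j}$, all atoms of the rules, the clauses and the box have constant truth values. By Step~1, attainability is constant on the cell. Altogether we have drawn $L^{O(\log L)}$ lines, and each of their faces lies in one final cell.
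\end{proof}

\subsection{Lower bounds}

We first show that a given shape can imitate simpler clauses.

\begin{lemma}
\label{L-sim}
Suppose that all unknowns lie in $[-R,R]$. Fix a shape and a subset $E$ of its arrows. To each nonzero index $v$ of the shape assign arbitrary indices $v',v''\in\{0,\ldots,n\}$, and put $0'=0''=0$. Then any condition
\[
x_{j'}+c_{ji}\leq x_{i''}\quad\text{for at least one }(j\to i)\in E
\]
can be expressed by one clause of the given shape, with a bounded number of single atoms and of new unknowns in $[-2R,2R]$.
\end{lemma}
\begin{proof}
Put $y_{0}=0$. For $v\neq0$, introduce $y_{v}$ with $x_{v'}-R\leq y_{v}\leq x_{v''}+R$. This interval contains $0$ and lies in $[-2R,2R]$. Let $R_{0}=0$ and $R_{v}=R$ for $v\ne0$.

For an arrow in $E$, take the atom $y_{j}+c_{ji}+R_{j}+R_{i}\leq y_{i}$. For any other arrow, take the false atom $y_{j}+4R+1\leq y_{i}$. A new atom for an arrow in $E$ implies the original inequality. Conversely, if the original inequality holds, then the new atom holds with $y_{j}$ least and $y_{i}$ greatest.
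\end{proof}

A \emph{parametric system} consists of a bounded box, single atoms, clauses, and a nonempty set of \emph{links} $x_{j}=x_{i}+t$. The links share one parameter $t$ and join pairwise different unordered pairs of distinct unknowns. Let $S$ be the set of $t$ for which the system is solvable.

\begin{lemma}
\label{L-par}
For every parametric system there is a problem \eqref{P} with the same unknowns and clauses, and with symmetrically reciprocal $\bm A$ and $\bm B=\bm A^{T}$, whose front has size at least the number of connected components of $S$.
\end{lemma}
\begin{proof}
Let the box lie in $[-R,R]^{n}$, and keep all constraints except the links. Put $a_{ij}=4R$ and $a_{ji}=-4R$ for each link $x_{j}=x_{i}+t$, and let all other entries be $0$. The terms $a_{ij}+x_{j}-x_{i}$ with $a_{ij}=4R$ are at least $2R$, and the others are at most $2R$. The two objectives are therefore
\[
4R+\max_{\text{links}}(x_{j}-x_{i}),\qquad 4R-\min_{\text{links}}(x_{j}-x_{i}).
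\]
Their sum is at least $8R$, with equality exactly when all these differences coincide. Hence the front meets the line $\alpha+\beta=8R$ in the set $\{(4R+t,4R-t):t\in S\}$. A point or segment contained in the front meets at most one component of this set.
\end{proof}

The substitution $\bm x\mapsto-\bm x$, $t\mapsto-t$ preserves the links and reverses all arrows. In proving a lower bound for a shape, we may therefore reverse the shape.

\begin{proof}[Proof of the lower bound in statement 2]
After a possible reversal, the conditional shape contains $j\to i$ and $j\to0$. By Lemma~\ref{L-sim}, we may use clauses ``$y\leq c$ or $y+c'\leq y'$''. With these we build a chain that strips the digits of $t$ one by one.

Fix $k\geq1$, and put $K=2^{k}$ and $q_{j}=(8K)^{k-j}$ for $j=0,\ldots,k$. For $j\geq1$ and a nonzero integer $s$, the \emph{step} $J_{j}(s)$ from $y$ to $y'$ consists of the $K$ clauses
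\[
y\leq z_{d}-|s|q_{j}/2\OR y+z_{d}\leq y',
\]
where $z_{d}=-sdq_{j}$ and $d=0,\ldots,K-1$. Together they say that $y'\geq J(y)$ for a nondecreasing function $J$, which may take the value $-\infty$. Since the points $z_{d}$ are spaced $|s|q_{j}$ apart,
\begin{equation}
J(y)=y+z_{d}\qquad\text{if }|y-z_{d}|<|s|q_{j}/2.
\label{E-step}
\end{equation}

A \emph{chain} is a sequence of distinct unknowns, each tied to the previous one by a step or by a link $y'=y\pm t$. Its \emph{map} is the composition of the corresponding functions $J$ and $y\mapsto y\pm t$. By monotonicity, in any solution the last unknown is at least the value of the map at the first. Equality is possible if that value is finite.

Let $\Pi_{0}(s)$ be the chain of $|s|$ links with map $x\mapsto x+st$. For $j\geq1$, let $\Pi_{j}(s)$ consist of $\Pi_{j-1}(-s)$, followed by $J_{j}(s)$, followed by $\Pi_{j-1}(2s)$. By induction, it has $3^{j}|s|$ links and $2^{j}-1$ steps.

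Choose digits $d_{1},\ldots,d_{k}\in\{0,\ldots,K-1\}$ and $\varepsilon\in[0,1/8]$, and put
\[
r_{j}=\sum_{i>j}d_{i}q_{i}+\varepsilon,\qquad t=r_{0}.
\]
Downward induction gives $0\leq r_{j}\leq q_{j}/8$, because $r_{j-1}=d_{j}q_{j}+r_{j}\leq Kq_{j}=q_{j-1}/8$. We claim that
\begin{equation}
\Pi_{j}(s)\text{ maps }x\text{ to }x+sr_{j}\quad\text{whenever }|x|\leq|s|q_{j}/4.
\label{E-chain}
\end{equation}

This is clear for $j=0$. For $j\geq1$, the induction hypothesis shows that $\Pi_{j-1}(-s)$ maps $x$ to
\[
y=x-sr_{j-1}=z_{d_{j}}+(x-sr_{j}).
\]
Since $|x-sr_{j}|\leq3|s|q_{j}/8$, formula \eqref{E-step} gives $J(y)=2z_{d_{j}}+x-sr_{j}$. Its absolute value is at most $2K|s|q_{j}=|s|q_{j-1}/4$, so the induction hypothesis also applies to $\Pi_{j-1}(2s)$. The final value is
\[
-2sd_{j}q_{j}+x-sr_{j}+2s(d_{j}q_{j}+r_{j})=x+sr_{j},
\]
which proves \eqref{E-chain}.

Take $\Pi_{k}(1)$, fix its first unknown at $0$, and require the last to be at most $0$. By \eqref{E-chain}, the system is solvable for $\varepsilon=0$ and unsolvable for $0<\varepsilon\leq1/8$. For $\varepsilon=0$, every link and step changes the value by at most $2^{k}q_{0}$ in the solution just computed. These solutions thus lie in the box $[-R,R]^{n}$ with $R=12^{k}q_{0}$, which we add to the system.

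The $K^{k}=2^{k^{2}}$ distinct integers $\sum_{i}d_{i}q_{i}$ now belong to different components of $S$. The system has length $O(4^{k})$, also after Lemma~\ref{L-sim} is applied, and its data have $O(k^{2})$ binary digits. Lemma~\ref{L-par} gives $P_{\Gamma}(L)=2^{\Omega(\log^{2}L)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in statement 3]
A switching shape contains a ratio arrow $j\to i$ and an arrow $l\to m$ other than $j\to i$, $j\to0$ and $0\to i$. Hence $m\notin\{0,i\}$ or $l\notin\{0,j\}$. After a possible reversal, we may assume that $m\notin\{0,i\}$. If $l=j$, Lemma~\ref{L-sim} provides the clauses ``$z\leq x+c$ or $z\leq y+c'$''. If $l\neq j$, it provides, with $l'=0$, the clauses ``$z\leq x+c$ or $c'\leq y$''.

Take an unknown fixed at $0$ and unknowns $u_{k},v_{k}$ for $k=0,\ldots,K$. Two links impose $u_{0}=t$ and $v_{0}=-t$. Require $u_{K},v_{K}\geq0$, bound all absolute values by $2^{K}$, and put $c_{k}=2^{K-k}$. For $k=1,\ldots,K$, impose in the first case
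\[
u_{k}\leq\max(u_{k-1},v_{k-1})-c_{k},\qquad
v_{k}\leq\min(u_{k-1},v_{k-1})+c_{k}.
\]
In the second case, impose
\[
u_{k}\leq v_{k-1}+c_{k},\qquad
(u_{k}\leq v_{k-1}-c_{k}\OR1\leq u_{k-1}),
\]
together with the same constraints with $u$ and $v$ exchanged.

Suppose that $u_{k-1}+v_{k-1}\leq0$, so that at most one of these two numbers reaches $1$. In both cases the constraints then bound $u_{k}$ and $v_{k}$ by numbers of the form $u_{k-1}\pm c_{k}$ or $v_{k-1}\pm c_{k}$, whose sum is at most $u_{k-1}+v_{k-1}$. The sums $u_{k}+v_{k}$ therefore start at $0$, never increase, and end at a nonnegative value. So they all vanish, and the bounds hold with equality. It follows that $u_{k}=\pm u_{k-1}\pm c_{k}$ and $u_{K}=0$. Hence $S$ is finite.

Conversely, let $t$ be an odd integer with $|t|<2^{K}$. Put $v_{k}=-u_{k}$, where $u_{k}=|u_{k-1}|-c_{k}$ in the first case and $u_{k}=c_{k}\operatorname{sgn}u_{k-1}-u_{k-1}$ in the second. By induction, $u_{k}$ is odd with $|u_{k}|<c_{k}$ for $k<K$. Thus $u_{K}=0$, and all constraints hold.

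The set $S$ therefore has at least $2^{K}$ components, while the length is $O(K)$. Lemma~\ref{L-par} gives $P_{\Gamma}(L)=2^{\Omega(L)}$ and completes the proof of Theorem~\ref{T-size}.
\end{proof}

\begin{example}
\label{X-nonconvex}
The first case of the last proof uses only two-sided tropical linear inequalities. Such inequalities destroy convexity already for two unknowns. Minimize $\max(u,-v)$ and $\max(-u,v)$ subject to $1\leq\max(u,v)$. The pairs $(1,-1)$ and $(-1,1)$ are attainable. Their midpoint is not, since it forces $u=v=0$. This is a counterexample to the convexity asserted in \cite[Theorem~5.2(i)]{HAM}.
\end{example}

\subsection{Complexity of solution}

Assume now that the finite logarithmic data are rational. To compute a front means to list points and segments whose union it is.

\begin{theorem}
\label{T-time}
For problems whose clauses have shapes in $\Gamma$, the following statements hold.
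\begin{enumerate}
\item If $\Gamma$ is a tame family of bound shapes, the front can be computed in polynomial time.
\item If $\Gamma$ has no switching shape and its bound shapes form a tame family, the front can be computed in time $2^{O(\log^{2}L)}$ times a polynomial in the input size.
\item If the bound shapes of $\Gamma$ do not form a tame family, it is NP-hard to decide whether the front is nonempty.
\end{enumerate}
Unless $\mathrm{P}=\mathrm{NP}$, the condition in the first statement is also necessary for polynomial time.
\end{theorem}
\begin{proof}
By the proof of Lemma~\ref{L-faces}, it suffices to construct the lines and to test attainability at one point of each face. For the first statement, the lines come from Lemma~\ref{L-box}, and Theorem~\ref{T-main} provides the test.

For the second statement, the proof of Lemma~\ref{L-quasi} constructs the lines, because the outcomes of the tests on a stable cell can be read off at any of its points. The coefficients of each line are integers of order $n$ and signed sums of $O(n)$ input numbers.

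To test attainability, compute the sets $T_{j}$ of that proof. Introduce a Boolean variable for each statement $x_{j}\geq c$ with $c\in T_{j}$. Require the variable with the least $c$ to be true, and each variable to imply those with smaller $c$. On $T_{j}$, a lower bound is then a variable or a constant, and an upper bound is a negated variable or a constant. Since $\phi_{e}$ is nondecreasing, a rule is equivalent to the implications
\[
x_{j}\geq c\ \Longrightarrow\ x_{i}\geq\phi_{e}(c),\qquad c\in T_{j}.
\]
Under (T1), (T2) or (T3) we obtain, respectively, a two-literal, Horn or dual Horn formula. Its satisfiability is decidable in polynomial time \cite{Schaefer}.

In the third statement, $\Gamma$ has a bound shape with at least three atoms, one with at least two lower bounds, and one with at least two upper bounds. Work in the box $[-1,1]^{n}$, and encode a positive literal by $x_{i}\geq1$ and a negative one by $x_{i}\leq-1$. A Boolean formula in conjunctive normal form is satisfiable exactly when its encoding is feasible.

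Lemma~\ref{L-sim} provides all two-literal clauses with equal signs, and all three-literal clauses with one fixed pattern of signs. Take an instance of 3-satisfiability. Replace each literal $p$ whose sign does not fit the pattern by a literal $q$ of the opposite sign on a new variable, and add the clause $\bar q\vee p$. This preserves satisfiability and leaves only available clauses. The feasible set is compact, so the front is nonempty exactly when the formula is satisfiable.

Finally, a conditional or switching shape yields inputs with fronts of superpolynomial size by Theorem~\ref{T-size}. Together with the third statement, this proves necessity.
\end{proof}

\section{Application to bi-criteria decision problem}
\label{S-appl}

We return to multiplicative notation. Suppose that each rating must belong to its own finite union of points and closed intervals, and that ratios of ratings may be bounded. This is problem \eqref{P} over $\mathbb R_{\max}$ with clauses of type (T1), so Theorem~\ref{T-main} solves it completely. Requirements such as ``at least one of these two alternatives is rated $3$ or more'' can be added without leaving this class.

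\begin{example}
Take the matrices of the two-dimensional example in \cite{K22},
\[
\bm A=\begin{pmatrix}1&2\\1/2&1\end{pmatrix},\qquad
\bm B=\begin{pmatrix}1&1/3\\3&1\end{pmatrix},
\]
and require $x_{1},x_{2}\in\{1\}\cup[2,3]$. Then $\bm g=(1,1)^{T}$, $\bm h=(3,3)^{T}$ and $\bm C=\bm0$. Denote the bounds $x_{1}\leq1$, $x_{1}\geq2$, $x_{2}\leq1$, $x_{2}\geq2$ by $p,\bar p,q,\bar q$.

With $\rho=x_{2}/x_{1}$, the objectives on the box are $2\rho\oplus(2\rho)^{-1}$ and $3/\rho$. If a tightened box allows $\rho\in[\rho_{1},\rho_{2}]$, then $G_{Z}(s)=6/s\oplus3/\rho_{2}$ for $s\geq1\oplus2\rho_{1}$, and $G_{Z}(s)=\top$ otherwise. At $s=7/2$ we have $G_{\emptyset}=12/7$ and, in the order $p,\bar p,q,\bar q$,
\[
\bm V=\begin{pmatrix}
\top&12/7&\top&3\\
2&\top&2&6\\
6&3&\top&3\\
2&\top&12/7&\top
\end{pmatrix}.
\]
Hence $v^{+}_{p\bar p}=v^{+}_{q\bar q}=3$ and $v^{+}_{\bar pp}=v^{+}_{\bar qq}=2$, and \eqref{E-G1} gives $G(7/2)=2$. As $H(2)=3$, the corresponding point of the front is $(3,2)$. Its only admissible selection is $\{\bar p,\bar q\}$, and
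\[
\bm x=\begin{pmatrix}1&2/3\\3/2&1\end{pmatrix}\bm u,\qquad
\begin{pmatrix}2\\2\end{pmatrix}\leq\bm u\leq\begin{pmatrix}2\\3\end{pmatrix},
\]
which yields $\bm x=(2,3)^{T}$. Varying $s$ gives the whole front,
\[
\beta=6/\alpha,\qquad\alpha\in\{1\}\cup[4/3,3]\cup[4,6].
\]
It has three components, whereas the front for a box is always connected.
\end{example}

\section{Conclusions}
\label{S-concl}

The complete solution of the box-constrained bi-criteria problem extends to all tame systems of disjunctive bounds, combined with ratio constraints. The front is obtained from the functions of $O(L^{2})$ boxes by polynomially many maxima and minima.

Among families of constraints specified by their shapes, this extension is the largest that can be solved in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. Other disjunctions of bounds keep the front small but make it NP-hard to find. Conditional ratio constraints produce fronts of quasi-polynomial size, and every remaining shape produces fronts of exponential size. These size bounds do not rely on any complexity assumption.

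We have not determined the best degree in the polynomial bound or the constants in the two exponents. It also remains open whether a similar classification holds when the coefficients of the clauses are restricted as well as their shapes.

\end{document}
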